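\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\textbf{sat}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\idx}{\mathcal{I}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\LARGE \bf
A Short Proof that Weakly Coupled Nonlinear Opinion Dynamics Relaxations Recover Non-Degenerate Linear Threshold Cascades
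}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Linear Threshold Model (LTM) describes how a behavior spreads through a network of agents with binary states. Belaustegui, Sinhmar, Kong, Hein and Leonard relaxed it to a continuous flow using Nonlinear Opinion Dynamics (NOD). They proved that the two models have the same cascade from every seed set, provided that the social coupling is small and no activation pattern puts an agent exactly at its threshold. Their proof follows individual opinions through time, using differential inequalities and first-crossing arguments. We give a shorter, self-contained proof with the same explicit bound on the coupling. One Picard iteration shows that the flow increases to the least state above the seed that satisfies the stopping condition of the LTM with a square added. Dropping the square gives one inclusion between the cascade sets, and choosing a state at which it vanishes gives the other. The same description shows that the cascade sets of a relaxation depend on its two free parameters only through their ratio. For strongly connected networks, it also identifies exactly which threshold ties prevent equivalence at small coupling.
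\end{abstract}

\section{Introduction}

Threshold rules are a standard explanation of how a few active individuals can set off a collective response \cite{granovetter,watts}. In the Linear Threshold Model (LTM) \cite{kempe}, an agent switches on permanently once the total weight of its active neighbors passes its threshold. Belaustegui, Sinhmar, Kong, Hein and Leonard \cite{source} associate with each LTM a family of continuous \textit{relaxations}, built from Nonlinear Opinion Dynamics (NOD) \cite{bizyaeva}. They show that the LTM cascade is always contained in the NOD cascade. Their main result \cite[Thm.~2]{source} is that the two are equal for non-degenerate thresholds and small social coupling.

The proof in \cite{source}, which is the only one we know of, analyzes the flow several times. It shows that the state space is invariant and that seeds stay active (Prop.~1 there). It derives a differential inequality for an agent whose input exceeds threshold by a margin (Prop.~2), and obtains such a margin from a limiting argument in each round of the cascade (Thm.~1). For the reverse inclusion it uses a first-crossing argument for one agent (Lemma~1), and then another for the network (Thm.~2). We replace these arguments by one short lemma that does not involve the thresholds. After that lemma, continuous time plays no further role.

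Our ingredients have clear precedents. The completed square, the threshold gap and the estimate of the input from subthreshold agents are taken from \cite{source}. Our lemma is an instance of the classical convergence of cooperative systems started at a subsolution \cite[Ch.~3]{smith}, \cite{hirsch}; see \cite[Prop.~1]{avram} for a recent version for threshold networks. We prove it directly, by the familiar device of iterating between a lower and an upper solution \cite{ladde}. Cooperativity is noted in \cite[Rem.~2]{source} to obtain convergence from almost every initial state, but that remark does not cover the seed states and is not used in the proofs there. Describing a limit as the least solution of an inequality is the idea behind Tarski's fixed-point theorem \cite{tarski}. For discrete cascades it corresponds to blocking by cohesive sets \cite{morris,acemoglu}, which has recently been applied to discrete-time opinion dynamics with quantized actions \cite{munif}. These references are given for credit only. Our proofs use nothing beyond calculus and the Picard--Lindel\"of theorem.

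This note contributes the following:
\begin{enumerate}[label=\roman*)]
    \item We characterize the limit of any NOD relaxation, from any seed set, as the least solution of an explicit system of inequalities.
    \item We deduce both theorems of \cite{source} in a few lines each, with the same bound on the coupling and with no connectivity assumption.
    \item We show that the cascade sets of a relaxation are monotone in a single ratio of parameters. For strongly connected networks, we give a necessary and sufficient condition for equivalence at small coupling.
\end{enumerate}

After fixing notation in Section~\ref{sec:notation}, we recall the LTM in Section~\ref{sec:LTM}. Section~\ref{sec:NOD} describes the relaxation and its limit, and Section~\ref{sec:proof} completes the proof of the main theorem. Section~\ref{sec:more} contains the further consequences, and Section~\ref{sec:conclusion} concludes.

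\section{Notation}\label{sec:notation}
\textbf{Sets:} We write $[n]:=\{1,\dots,n\}$, $S:=[0,1]^n$, $\R_>:=(0,\infty)$ and $\R_\geq:=[0,\infty)$.
\textbf{Vectors:} Inequalities, maxima and the product $\odot$ are taken entry by entry, and $[\bu,\bw]:=\{\bx\mid\bu\leq\bx\leq\bw\}$. Every entry of $\ones$ equals one.
\textbf{Functions:} We use $\Ind$ for an indicator and $\vee$ for logical OR. The saturation $\sat(x):=\max(0,\min(1,x))$ acts on each entry. The norm $\norm{\cdot}_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix.

\section{The Linear Threshold Model}\label{sec:LTM}
An \textit{instance} $(A,\btau)$ of the LTM consists of weights $A\in\R_\geq^{n\times n}$ with zero diagonal and thresholds $\btau\in\R_>^n$. Throughout, $\idx\subseteq[n]$ is a seed set and $\bu\in\{0,1\}^n$ is its indicator vector. Starting from $\bzeta(0)=\bu$, the state is updated by
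\begin{equation}\label{eq:LTM}
    \zeta_i(\ell+1)=\zeta_i(\ell)\vee\Ind\big((A\bzeta(\ell))_i>\tau_i\big).
\end{equation}
This sequence is non-decreasing in $\{0,1\}^n$, so it stops at some $\bzeta^\infty\geq\bu$. Since no further agent switches,
\begin{equation}\label{eq:stop}
    (A\bzeta^\infty)_i\leq\tau_i\quad\text{whenever }\zeta^\infty_i<1.
\end{equation}

\begin{definition}
The LTM cascade set is $C_{LTM}(\idx):=\{i\mid\zeta_i^\infty=1\}$. The instance is \textbf{non-degenerate} if $(A\bzeta)_i\neq\tau_i$ for all $\bzeta\in\{0,1\}^n$ and $i\in[n]$.
\end{definition}

For any instance, let $\delta_{gap}$ be the smallest positive value of $\tau_i-(A\bzeta)_i$ over $\bzeta\in\{0,1\}^n$ and $i\in[n]$. There are finitely many values, and $\bzeta=\boldsymbol{0}$ gives a positive one, so $\delta_{gap}>0$ is well defined.

\section{The NOD Relaxation and Its Limit}\label{sec:NOD}
\subsection{Model Definition and Barriers}

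\begin{definition}[from \cite{source}]
An NOD \textbf{relaxation} of $(A,\btau)$ is a system $\dot\bz=-\bz+F(\bz)$ with
\begin{equation}\label{eq:NOD}
    F(\bz):=\sat\big(\bmu\odot\bz+k(\bz\odot\bz)+\gamma A\bz\big),
\end{equation}
where $k\geq1$, $\gamma>0$, and $\mu_i=1-2\sqrt{\gamma k\tau_i}>0$ for all $i$. Its cascade set is $C_{NOD}(\idx):=\{i\mid\lim_{t\to\infty}z_i(t)=1\}$, where $\bz$ is the solution with $\bz(0)=\bu$.
\end{definition}

The map $F$ is locally Lipschitz and takes values in $S$. It preserves order on $S$, because its coefficients are non-negative. The tipping value of agent $i$ is
\[
    z_i^*:=\frac{1-\mu_i}{2k}=\sqrt{\frac{\gamma\tau_i}{k}}\in(0,1).
\]

\begin{definition}
A state $\bw\in S$ is a \textbf{barrier} if $F(\bw)\leq\bw$.
\end{definition}

The inequality $F_i(\bw)\leq w_i$ is automatic when $w_i=1$. When $w_i<1$ the saturation does not affect it, so it reads $kw_i^2-2kz_i^*w_i+\gamma(A\bw)_i\leq0$. Add $k(z_i^*)^2=\gamma\tau_i$ to both sides and divide by $\gamma$. We find that $\bw\in S$ is a barrier if and only if
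\begin{equation}\label{eq:barrier}
    (A\bw)_i+\frac{k}{\gamma}(w_i-z_i^*)^2\leq\tau_i\quad\text{whenever }w_i<1.
\end{equation}
This is the stopping condition \eqref{eq:stop} with a square added.

\subsection{Convergence to the Least Barrier}
We need only one fact about the flow.

\begin{lemma}\label{lem:least}
For any relaxation and seed set, $\bz(t)$ is non-decreasing and converges to a barrier $\bz^\infty\geq\bu$. Moreover, $\bz^\infty\leq\bw$ for every barrier $\bw\geq\bu$.
\end{lemma}
\begin{proof}
Let $\bw\geq\bu$ be any barrier; $\ones$ is always one. Since $\bu$ is binary and $k\geq1$, we have $F(\bu)\geq\bu$. As $F$ preserves order, it maps $[\bu,\bw]$ into itself. By variation of constants, the initial value problem is equivalent to $\bz=T\bz$, where
\[
    (T\by)(t):=\bu+\int_0^te^{-s}\big[F(\by(t-s))-\bu\big]\,ds.
\]
If $\by$ is a continuous non-decreasing path in $[\bu,\bw]$, then the bracket lies in $[\boldsymbol{0},\bw-\bu]$ and is non-decreasing in $t$, so $T\by$ is again such a path. The Picard iterates $T^m\bu$ of the constant path $\bu$ converge to $\bz$ (as usual, consecutive iterates differ by at most $(Lt)^m/m!$, where $L$ is a Lipschitz constant of $F$ on $S$). Hence $\bz$ is also a non-decreasing path in $[\bu,\bw]$, and it has a limit $\bz^\infty\in[\bu,\bw]$. Finally, $\dot\bz$ tends to $F(\bz^\infty)-\bz^\infty$, which must be zero because $\bz$ is bounded. Thus $\bz^\infty$ is a barrier.
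\end{proof}

In particular, $C_{NOD}(\idx)=\{i\mid z_i^\infty=1\}$.

\section{Comparing the NOD and LTM Cascades}\label{sec:proof}
We prove that $\bzeta^\infty\leq\bz^\infty$ always holds, and that $\bz^\infty\leq\max(\bzeta^\infty,\bz^*)$ for non-degenerate instances and small coupling. The theorems are numbered as in \cite{source}.

\subsection{Inclusion: Dropping the Square}

\begin{theorem}\label{thm:inclusion}
Every relaxation of an LTM instance satisfies $C_{LTM}(\idx)\subseteq C_{NOD}(\idx)$ for all $\idx\subseteq[n]$.
\end{theorem}
\begin{proof}
We have $\bzeta(0)\leq\bz^\infty$. Suppose $\bzeta(\ell)\leq\bz^\infty$. If $z_i^\infty<1$, then $\zeta_i(\ell)=0$ and, by \eqref{eq:barrier}, $(A\bzeta(\ell))_i\leq(A\bz^\infty)_i\leq\tau_i$, so $\zeta_i(\ell+1)=0$. Thus $\bzeta(\ell+1)\leq\bz^\infty$, and by induction $\bzeta^\infty\leq\bz^\infty$.
\end{proof}

\subsection{Exact Equivalence: Making the Square Vanish}

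\begin{theorem}\label{thm:main}
Let $(A,\btau)$ be a non-degenerate LTM instance. Every relaxation with
\begin{equation}\label{eq:small}
    \gamma\,\norm{\btau}_\infty\norm{A}_\infty^2\leq k\,\delta_{gap}^2
\end{equation}
satisfies $C_{NOD}(\idx)=C_{LTM}(\idx)$ for all $\idx\subseteq[n]$. Since $k\geq1$, this includes every relaxation with $0<\gamma<\gamma^*$, where $\gamma^*:=\delta_{gap}^2/(\norm{\btau}_\infty\norm{A}_\infty^2)$, or $\gamma^*>0$ is arbitrary if $A=0$.
\end{theorem}
\begin{proof}
Put $\bw:=\max(\bzeta^\infty,\bz^*)\geq\bu$, so that $w_i<1$ exactly when $i\notin C_{LTM}(\idx)$. For such $i$ we have $w_i=z_i^*$, and the square in \eqref{eq:barrier} vanishes. Also, by \eqref{eq:stop}, non-degeneracy and \eqref{eq:small},
\begin{align*}
    (A\bw)_i&\leq(A\bzeta^\infty)_i+(A\bz^*)_i\\
    &\leq\tau_i-\delta_{gap}+\norm{A}_\infty\sqrt{\gamma\norm{\btau}_\infty/k}\;\leq\;\tau_i.
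\end{align*}
So $\bw$ is a barrier, and $\bz^\infty\leq\bw$ by Lemma~\ref{lem:least}. Hence $C_{NOD}(\idx)\subseteq C_{LTM}(\idx)$, and Theorem~\ref{thm:inclusion} gives equality.
\end{proof}

This proves the main theorem of \cite{source} in full. The constant $\gamma^*$ is the one obtained there, and it depends on neither $k$ nor the seed set.

\section{Barriers Give More than Equivalence}\label{sec:more}
Condition \eqref{eq:barrier} describes the limit for every relaxation, so it also applies outside the range of Theorem~\ref{thm:main}. Our first consequence is that $\gamma$ and $k$ affect the cascade sets only through $\gamma/k$, and do so monotonically.

\begin{proposition}\label{prop:ratio}
Consider two relaxations of one LTM instance, with parameters $(k,\gamma)$ and $(k',\gamma')$ and cascade sets $C_{NOD}$ and $C'_{NOD}$. If $\gamma'/k'\leq\gamma/k$, then $C'_{NOD}(\idx)\subseteq C_{NOD}(\idx)$ for all $\idx\subseteq[n]$.
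\end{proposition}
\begin{proof}
Write $\gamma'/k'=\theta^2\gamma/k$ with $\theta\in(0,1]$, so that the second relaxation has tipping values $\theta\bz^*$. Form $\bw\geq\bu$ from the limit $\bz^\infty$ of the first relaxation by multiplying each entry smaller than one by $\theta$. Passing from $(\bz^\infty,k,\gamma)$ to $(\bw,k',\gamma')$ leaves the quadratic term of \eqref{eq:barrier} unchanged and does not increase the linear term. So $\bw$ is a barrier for the second relaxation, and bounds its limit by Lemma~\ref{lem:least}. The claim follows because $w_i=1$ only for $i\in C_{NOD}(\idx)$.
\end{proof}

We can also determine how much of the non-degeneracy assumption is needed. Given a seed set, call an agent $i\notin C_{LTM}(\idx)$ \textit{critical} if $(A\bzeta^\infty)_i=\tau_i<(A\ones)_i$. Such an agent ends exactly at its threshold and still has an inactive neighbor.

\begin{proposition}\label{prop:ties}
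Fix any LTM instance and seed set $\idx$.
\begin{enumerate}[label=\roman*)]
    \item If no agent is critical, then $C_{NOD}(\idx)=C_{LTM}(\idx)$ for every relaxation satisfying \eqref{eq:small}.
    \item If $A$ is irreducible, then every critical agent belongs to $C_{NOD}(\idx)\setminus C_{LTM}(\idx)$ for every relaxation.
\end{enumerate}
\end{proposition}
\begin{proof}
For i), the proof of Theorem~\ref{thm:main} applies unchanged except at agents $i\notin C_{LTM}(\idx)$ with $(A\bzeta^\infty)_i=\tau_i$. These are not critical, so $(A\bw)_i\leq(A\ones)_i\leq\tau_i$ holds for them too.

For ii), let $i$ be critical. Since $\tau_i>0$, we have $\bz^\infty\geq\bzeta^\infty\neq\boldsymbol{0}$. If $z_j^\infty=0$, then $F_j(\bz^\infty)=0$ and so $(A\bz^\infty)_j=0$. Thus $z_h^\infty=0$ whenever $A_{jh}>0$, and irreducibility would force $\bz^\infty=\boldsymbol{0}$. So all entries of $\bz^\infty$ are positive. By criticality, some $j$ has $A_{ij}>0$ and $\zeta_j^\infty=0$. Therefore $(A\bz^\infty)_i>(A\bzeta^\infty)_i=\tau_i$, and \eqref{eq:barrier} forces $z_i^\infty=1$.
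\end{proof}

On a strongly connected network, then, the two cascades from a given seed set agree at small coupling if and only if no agent is critical. For example, take a triangle with unit weights, unit thresholds and one seed. The LTM cascade consists of the seed alone. Both other agents are critical, so every relaxation produces a full cascade.

\section{Conclusion}\label{sec:conclusion}
An NOD relaxation started at a seed state increases to the least barrier above that state, and the barrier condition differs from the stopping condition of the LTM by one square. Both theorems of \cite{source} follow directly: inclusion for every relaxation, and equality for non-degenerate thresholds and small coupling. The argument concerns relaxations without external input. Under the time-varying inputs simulated in \cite{source}, trajectories need not be monotone in time, and a description of their cascades requires further work.

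\end{document}
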